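# Exact Inference with Many Weak Instruments and Heterogeneity: How Many Cases per Judge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-three-out test of Yap (2024) for the jackknife IV estimand needs four cases per judge, and is similar and unbiased in the limit. This paper asks whether both properties can hold exactly, in finite samples, at no asymptotic cost in power. With bounded data and otherwise unrestricted errors, the answer depends on the caseload. Exact size is costless if and only if each judge hears at least six cases, and exact unbiasedness if and only if each hears at least eight. With one or two fewer cases, the best type II error decays only as the inverse square of the noncentrality. With three or four fewer, exact tests are asymptotically powerless against many weak instrument alternatives. Below that, they are trivial.

## 1 Introduction

Judge designs use the identity of a randomly assigned decision maker as an instrumental variable (IV). When there are many judges with few cases each, the instruments are numerous and often weak, and different judges move different people into treatment. Yap (2024) shows that a score test of the jackknife IV (JIVE) estimand remains valid in this environment when its variance is estimated by leaving three observations out (L3O). That variance estimator is available once each judge hears four cases. He also shows that the test is uniformly most powerful unbiased in a limiting problem with three normal statistics.

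In those results, size and unbiasedness hold in the limit. With one instrument and normal errors they can hold exactly (Moreira, 2009). This paper asks whether the L3O test has an exact counterpart. For every number of judges, such a test would reject with probability exactly $\alpha$ under each null distribution and at least $\alpha$ under each alternative. It would also agree with L3O as the number of judges grows. Its existence is not obvious, because every case has its own unknown error distribution and nothing about an individual judge is consistently estimable.

Table 1 gives the answer for bounded data. There are $K$ judges with $c$ cases each, and $q$ is the mean of the unnormalized score. The null is $q=0$, and L3O has nontrivial power when $q$ is of order $\sqrt K$.

**Table 1: Cases per judge and the power of exact tests**

| $c$ for exact size | $c$ for exact unbiasedness | What exact tests can achieve |
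|---|---|---|
| 1 | 1–3 | Power equal to $\alpha$ everywhere |
| 2–3 | 4–5 | No gain in worst-case power while $q=o(K)$ |
| 4–5 | 6–7 | Worst-case type II error of order $K/q^2$ |
| 6 or more | 8 or more | Asymptotically the same decision as L3O |

Section 2 proves the limitations in the first three rows. They arise even at alternatives with no heterogeneity. Section 3 constructs the tests in the last row, allowing for heteroskedasticity, unequal caseloads and saturated covariates. Section 4 constructs the tests in the third row and collects the thresholds. The thresholds have a simple source. Exact size uses up two cases per judge, and exact unbiasedness uses up four. The remaining cases must carry the score, which takes two, and its variance, which takes four.

The results relate to three literatures. First, leave-out inference on quadratic forms is developed by Kline, Saggio and Sølvsten (2020), Anatolyev and Sølvsten (2023), Yap (2024), and Kolesár, Min, Wang and Zhang (2026). Their size guarantees are asymptotic. For a fixed number of weak instruments and heterogeneous effects, Vestre (2026) and Ding and Yap (2026) give two-step tests that bound the rejection probability from above. Here the null rejection probability equals $\alpha$ in finite samples, without normality or known variances.

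Second, there is a literature on exact tests of nonlinear hypotheses. Wijsman (1958) and Linnik (1968) construct similar tests in exponential families by making the power function, less $\alpha$, a multiple of the polynomial that defines the null. McCormack (2025) uses power polynomials to determine when nontrivial unbiased tests exist in multinomial models. Lemma 1 and Theorem 1(a) are many-sample versions of that reasoning. Van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021) study similar tests that a product of two means is zero. These papers hold the dimension of the parameter fixed. The upper two thresholds in each column of Table 1 concern power as the number of nuisance parameters grows, and to my knowledge they have no counterpart there.

Third, the proofs borrow three devices. These are the normal differential equation of Stein (1972), the replacement of an exponential by a product as in McLeish (1974), and the representation of finite exchangeable laws as signed mixtures (Diaconis, 1977; Kerns and Székely, 2006).

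## 2 Challenges in Exact Inference

This section uses the balanced design without covariates from Section 2 of Yap (2024). It is a special case of the model in Section 3.

### 2.1 Setting for Simple Example

There are $K\ge2$ judges with $c$ cases each. Case $i$ has outcome $Y_i$ and treatment $X_i$, and $e_i:=Y_i-X_i\beta_0$. After rescaling, $(e_i,X_i)$ lies in a known set $\mathcal X$ with $\{-1,1\}^2\subseteq\mathcal X\subseteq[-1,1]^2$. A binary outcome and a binary treatment with $\beta_0=0$ is the leading example. Some restriction on tails is unavoidable for finite-sample inference on means (Bahadur and Savage, 1956).

Cases are independent. The only other restriction is that the cases of judge $k$ share the means $a_k=E[e_i]$ and $b_k=E[X_i]$. The JIVE estimand equals $\beta_0$ when
$$q:=\sum_k a_kb_k=0.$$

Fix $\alpha\in(0,1)$. A test is a statistic $\psi\in[0,1]$, interpreted as a rejection probability. Define two classes:

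- $\mathcal T_1$ contains the *similar* tests, for which $E[\psi]=\alpha$ whenever $q=0$.
- $\mathcal T_2$ contains the *unbiased* tests, for which $E[\psi]\le\alpha$ when $q=0$ and $E[\psi]\ge\alpha$ otherwise.

Throughout, $r\in\{1,2\}$ indexes the class. Let $z=\Phi^{-1}(1-\alpha/2)$ and $\Pi(\delta)=\Phi(\delta-z)+\Phi(-\delta-z)$.

Let $Q_{a,b}$ put mass $(1+ae+bx)/4$ on each $(e,x)\in\{-1,1\}^2$, so its means are $(a,b)$. For $0\le\theta\le1/4$, consider the $2^K$ distributions in which the cases of judge $k$ are drawn from $Q_{\epsilon_k,\epsilon_k}$, with $\epsilon_k=\pm\sqrt\theta$. All of them have $q=K\theta$, and none has heterogeneity, since $a_k=b_k$. Let $\bar\pi_\psi(\theta)$ be the average power of $\psi$ over them.

With $\theta=s/\sqrt K$, Yap's concentration parameter is $(c-1)s$, so the instruments are many and weak. For $c\ge4$, the power of L3O at these alternatives converges to $\Pi(s\sqrt{c(c-1)})$.

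### 2.2 Issue with Small Caseloads

When the cases of judge $k$ are drawn from $Q_{a_k,b_k}$, the power of any test is a polynomial of degree at most $c$ in each pair $(a_k,b_k)$. Exactness forces this polynomial to factor.

**Lemma 1.** *Let $f$ be a polynomial in $(a,b)\in\mathbb R^{2K}$, and let $\mathcal N$ be a neighborhood of a point with $a=0$ and $b_1\ne0$. If $f=0$ on $\mathcal N\cap\{q=0\}$, then $q$ divides $f$. If also $f\ge0$ on $\mathcal N$, then $q^2$ divides $f$.*

An unbiased test is similar on this family by continuity. Hence every $\psi\in\mathcal T_r$ satisfies
$$E[\psi]=\alpha+q^rg,\qquad g\text{ of degree at most }c-2r\text{ in each }(a_k,b_k).\tag{1}$$

**Theorem 1.** *In the simple example, let $\psi\in\mathcal T_r$.*

*(a) If $c<2r$, then $E[\psi]=\alpha$ under every distribution in the model.*

*(b) If $c\le2r+1$, then $\bar\pi_\psi(\theta)\le\alpha+(4\theta)^r$ for all $\theta\in[0,1/4]$.*

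*(c) There is an absolute constant $\kappa>0$ such that, if $c\le2r+3$ and $1\le m\le\kappa\sqrt K$,*
$$\max_{m\le s\le2m}\left\{1-\bar\pi_\psi(s/\sqrt K)\right\}\ge\frac{\kappa(1-\alpha)}{m^2}.$$

Part (b) covers unbiased tests with five cases per judge, the caseload in Yap's main simulation. For $\theta\to0$ with $\sqrt K\theta\to\infty$, the power of L3O tends to one, while the average power of any exactly unbiased test tends to $\alpha$.

Part (c) has a different source. A test must lie in $[0,1]$ even on samples that are extremely unlikely under every distribution in the model. Some of these samples look as if $a_kb_k$ had a negative variance across judges. If $g$ has degree below four, it cannot detect this feature. A test with very small type II error would then have to exceed one on some of those samples.

**Remark 1.** The difficulty comes from exactness. Hoeffding's inequality gives a conservative finite-sample test with two cases per judge, and its type II error is exponentially small in $q^2/K$.

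**Remark 2.** Imposing exclusion and monotonicity does not remove the limitations in (b) and (c). Suppose $\beta_0=0$ and $|a_k-a_l|\le|b_k-b_l|$ for all judges $k,l$. Then the probabilities of both treated cells of $Q_{a_k,b_k}$ rise with $b_k$, and those of both untreated cells fall. A model with exclusion and monotonicity generates any such reduced form. These inequalities hold at the alternatives above, and near any point with $a=0$ and distinct $b_k$, which is all that Lemma 1 requires.

## 3 Exact Inference

This section sets up a general model and then reverses (1). I choose $g$ and take the test to be an unbiased estimator of $\alpha+q^rg$.

### 3.1 Setting: Model and Statistics

Judges are now grouped into $K$ courts. Yap's unnormalized score is
$$T=\sum_i\sum_{j\ne i}G_{ij}e_iX_j.$$
Let $q=E[T]$ and $\sigma^2=\operatorname{Var}(T)$. The null is $q=0$, and $\mathcal T_r$ is defined as before.

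**Assumption 1.**

(a) Cases are independent, $|e_i|,|X_i|\le1$, and the means of $e_i$ and $X_i$ depend only on the judge.

(b) Every judge hears at least $c$ cases. Every court hears at most $\bar n$ cases, where $\bar n$ is fixed.

(c) $|G_{ij}|\le1$, $G_{ij}=0$ across courts, and for $i\ne j$ the weight $G_{ij}$ depends only on the judges of $i$ and $j$.

The simple example has one judge per court and $G_{ij}=1/\{c(c-1)\}$. The assumption also covers the UJIVE of Kolesár (2013) with court fixed effects. Cases need not be identically distributed, even within a judge.

To define the statistics, consider first the submodel in which the cases of a judge are identically distributed. A parameter $f$ has *degree* $d$ if it is the expectation of a bounded kernel that uses at most $d$ cases from each judge. If $d\le c$, averaging the kernel over within-judge permutations gives a statistic $\hat f$. It is the only unbiased estimator of $f$ that is invariant to those permutations (Halmos, 1946). Consequently $f\mapsto\hat f$ is linear, and it is multiplicative across courts.

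Let $U_k$ be the contribution of court $k$ to $T$, and define
$$q_k=E[U_k],\qquad u_k=E[U_k^2],\qquad\sigma_k^2=u_k-q_k^2.$$
These have degrees two, four and four. Their estimators are $\hat q_k=U_k$, $\hat u_k=U_k^2$ and $\hat\sigma_k^2=U_k^2-\widehat{q_k^2}$. Let $\hat V=\sum_k\hat\sigma_k^2$.

For JIVE and UJIVE in these designs, Yap's L3O estimator is permutation invariant. The calculation in the proof of his Theorem 2 shows that it is unbiased for $\sigma^2$ whether or not the null holds. It therefore equals $\hat V$, and his test is
$$\phi_{L3O}=1\{T^2>z^2\hat V\}.$$

### 3.2 Test Construction

Let $g$ have degree $c-2r$. A kernel for $q^rg$ is a kernel for $g$ multiplied by $r$ copies of the kernel for $q$, each evaluated at fresh cases. The expectation of those copies depends only on the judges' means. Hence, in the full model of Assumption 1,
$$\phi=\alpha+\widehat{q^rg}\quad\text{satisfies}\quad E[\phi]=\alpha+q^rE[\hat g].\tag{2}$$
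If $0\le\phi\le1$, then $\phi$ is a similar test. If in addition $r=2$ and $\hat g\ge0$, it is unbiased. The task is to keep $\phi$ in $[0,1]$ on every sample while making it close to $\phi_{L3O}$.

Let $t=T/\sqrt K$ and $v=\hat V/K$. A smooth function $\Gamma(t,v)$ would be a natural choice of $\hat g$, but it uses all of each judge's cases. I replace its Taylor expansion by a product with one low-degree factor per court:
$$g=K^{-r/2}\left[\prod_k\left(1+\frac{q_k}{\sqrt K}\partial_t+\frac{u_k}{2K}\partial_t^2+\frac{\sigma_k^2}{K}\partial_v\right)\Gamma\right](0,0).\tag{3}$$
This parameter has degree four. For suitable $\Gamma$, the appendix shows that, uniformly over all samples,
$$\widehat{q^rg}=(t-v\partial_t)^r\Gamma(t,v)+O(K^{-1/2}).\tag{4}$$
The L3O variance estimator appears here as the coefficient in Stein's operator. Solving Stein's equation for a smoothed version of $\phi_{L3O}$ then yields the test.

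**Theorem 2.** *Suppose Assumption 1 holds with $c\ge2r+4$. For every $K$ there is a test $\phi_K\in\mathcal T_r$ such that, for every $\underline\sigma>0$,*
$$\sup E|\phi_K-\phi_{L3O}|\to0\qquad\text{and}\qquad\sup\big|E[\phi_K]-\Pi(q/\sigma)\big|\to0$$
*as $K\to\infty$. The suprema are over all distributions with $\sigma^2\ge\underline\sigma^2K$.*

The variance condition is used only for the comparison with L3O. Exactness holds for every distribution in the model and every $K$, whatever the strength of the instruments or the degree of heterogeneity. The tests are randomized, but the probability that randomization changes the decision vanishes.

### 3.3 A Single Large Court

Assumption 1 excludes the common design in which all judges share one intercept. In the simple example with an intercept, the UJIVE null is
$$q^\circ:=\sum_k(a_k-\bar a)(b_k-\bar b)=0.$$
Let $\bar e_k,\bar X_k$ be judge averages and $\bar e,\bar X$ be overall averages. Up to scale and a bounded term, the UJIVE score is $T^\circ=\sum_kU_k-K\bar e\bar X$. Let
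$$\sigma_\circ^2=\sum_k\operatorname{Var}(U_k-\bar b\bar e_k-\bar a\bar X_k).$$

**Proposition 1.** *If $c\ge2r+4$, there are tests $\phi_K$ of $q^\circ=0$, similar for $r=1$ and unbiased for $r=2$, such that*
$$E\big|\phi_K-1\{|T^\circ|>z\sigma_\circ\}\big|\to0$$
*uniformly over distributions with $\sigma_\circ^2\ge\underline\sigma^2K$.*

## 4 Power Properties

With $c\in\{2r+2,2r+3\}$, the parameter $g$ can involve $q_k$ but not $\sigma_k^2$. That is enough to attain the bound in Theorem 1(c).

**Theorem 3.** *Suppose Assumption 1 holds with $c\ge2r+2$. For every $K$ there is a test $\phi\in\mathcal T_r$ such that*
$$E[1-\phi]\le CK/q^2$$
*under every distribution with $q\ne0$. The constant $C$ depends only on $\alpha$ and $\bar n$.*

**Corollary 1.** *Consider the simple example.*

*(a) $\mathcal T_r$ contains a test with nonconstant power if and only if $c\ge2r$.*

*(b) If $c\in\{2r+2,2r+3\}$, then for $1\le m\le\kappa\sqrt K$,*
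$$\inf_{\psi\in\mathcal T_r}\ \sup_{|q|\ge m\sqrt K}E[1-\psi]\asymp m^{-2}.$$

*(c) Let $c\ge4$. Some sequence of tests in $\mathcal T_r$ has power at least that of L3O minus $o(1)$, uniformly over $\sigma^2\ge\underline\sigma^2K$ for every $\underline\sigma>0$, if and only if $c\ge2r+4$.*

For $4\le c\le7$, the L3O test is therefore unbiased in the limit, but its limiting power cannot be attained by tests that are unbiased in finite samples. From eight cases onward it can.

Theorem 1(b) and (c) also apply to UJIVE when all courts have the same number of judges, at least two, each with $c$ cases. Fixing all but one judge per court at $Q_{0,0}$ reduces that design to the simple example.

## 5 Conclusion

Four cases per judge suffice for the asymptotic theory of the L3O test. Six are necessary and sufficient to make its size exact at no asymptotic cost, and eight to make it exactly unbiased. Below these caseloads, the loss is determined up to order.

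The results concern existence and rates. I have not optimized the constants or simulated the tests. The number of judges at which the tests of Theorem 2 approach L3O may be large, and the constant in Theorem 1(c) is small. For a single large court, only sufficiency is proved.

## Appendix: Main Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Division in the variable $a_1$ gives $b_1^df=qg_0+R$ for some integer $d$, where $R$ does not involve $a_1$. Near the given point, $\{q=0\}$ is the graph of $a_1$ over an open set of the other coordinates. Thus $R$ vanishes on an open set, so $R=0$. Since $K\ge2$, the prime $b_1$ does not divide $q$. Hence $b_1^d$ divides $g_0$, and $f=qg_1$.

If $f\ge0$ on $\mathcal N$, each point of the graph is a local minimum of $f$. There $0=\partial f/\partial a_1=b_1g_1$, and the first part applies to $g_1$. ∎

Equation (1) follows because the degree in $(a_k,b_k)$ is additive under multiplication and equals two for $q$.

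**Proof of Theorem 1.** *(a)* Take any distribution in the model, with case distributions $P_i$ and means $(a_k^0,b_k^0)$. For a case $i$ of judge $k$, consider the signed measure
$$Q_{a_k,b_k}+w\,(P_i-Q_{a_k^0,b_k^0}).$$
It has mass one and means $(a_k,b_k)$. It is a probability measure when $a$, $b$ and $w\ge0$ are small.

The integral of $\psi-\alpha$ under the product of these measures is a polynomial in $(a,b,w)$ of degree at most $c$ in each $(a_k,b_k)$. For each small $w\ge0$, Lemma 1 shows that it is divisible by $q^r$. Since $c<2r$, it is zero. The polynomial therefore vanishes identically, and evaluating it at $(a^0,b^0,1)$ proves (a).

*(b)* In (1), set $a_k=b_k=\epsilon_k$, so that $q=\sum_k\epsilon_k^2$. Let $\bar g$ be the average of $g$ over all sign changes of the $\epsilon_k$. It is a polynomial in $x_k=\epsilon_k^2$ of degree at most $(c-2r)/2$ in each variable. Let $h(\theta)=\bar g(\theta,\dots,\theta)$. Then
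$$\bar\pi_\psi(\theta)=\alpha+(K\theta)^rh(\theta).\tag{5}$$
If $c\le2r+1$, then $h$ is constant. Taking $\theta=1/4$ gives $|h|\le(4/K)^r$, which proves (b).

*(c)* Now $c\le7$ and $\bar g$ is affine in each $x_k$. Let $\nu=3^{-7}$ and $0\le\theta\le\nu$. Define a linear functional $\Lambda_\theta$ on polynomials in $\epsilon$. It sends odd powers to zero, and
$$\Lambda_\theta[p(\epsilon^2)]=\big(e^{-\nu\partial^2/2}p\big)(\theta).$$
Its values at $\epsilon^2$, $\epsilon^4$ and $\epsilon^6$ are $\theta$, $\theta^2-\nu$ and $\theta^3-3\theta\nu$. Each is at most $\nu$ in absolute value.

Apply $\Lambda_\theta$ to the likelihood ratio $\prod_{i=1}^c\{1+\epsilon(e_i+X_i)\}$ of one judge's cases relative to $Q_{0,0}$. The coefficients of this polynomial have absolute sum at most $3^c$. The result is thus at least $1-3^c\nu\ge0$, and it integrates to one. So applying $\Lambda_\theta$ to every $\epsilon_k$ turns the power function into the expectation of $\psi$ under a probability distribution. It follows that
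$$\Lambda_\theta^{\otimes K}[q^r\bar g]\le1-\alpha.$$

The left side can be computed exactly. The operator $e^{-\nu\partial^2/2}$ fixes affine functions, and it converts multiplication by $x$ into $x-\nu\partial$. On the diagonal $x_1=\dots=x_K=\theta$, the sum $\sum_k\partial_{x_k}$ is $\partial_\theta$. Therefore
$$(K\theta-\nu\partial_\theta)^rh(\theta)\le1-\alpha.\tag{6}$$

Put $\theta=s/\sqrt K$ and $\beta(s)=1-\bar\pi_\psi(s/\sqrt K)$. By (5), $K^{r/2}h=(1-\alpha-\beta(s))s^{-r}$. Direct calculation gives
$$(s-\nu\partial_s)s^{-1}=1+\frac{\nu}{s^2},\qquad(s-\nu\partial_s)^2s^{-2}=1+\frac{3\nu}{s^2}+\frac{6\nu^2}{s^4}.$$
Hence (6) implies, for $0<s\le\nu\sqrt K$,
$$(s-\nu\partial_s)^r\{\beta(s)s^{-r}\}\ge(1-\alpha)\nu s^{-2}.$$

Let $\zeta\ge0$ be a fixed smooth function supported in $[1,2]$ with integral one, and let $1\le m\le\nu\sqrt K/2$. Multiply by $\zeta(s/m)$ and integrate by parts:
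$$\int\beta(s)\,s^{-r}(s+\nu\partial_s)^r\zeta(s/m)\,ds\ge\frac{(1-\alpha)\nu}{4m}.$$
The factor multiplying $\beta(s)$ is bounded by an absolute constant and is supported in $[m,2m]$. So the left side is at most $Cm\max_{[m,2m]}\beta$. ∎

### A.2 Two Lemmas

For a power series $H(\xi)=\sum_jH_j\xi^j$ in $d$ variables and a number $R>0$, let $\|H\|=\sum_j|H_j|R^{|j|}$. Let $\omega$ be a bounded positive function on $\mathbb R^d$.

**Lemma 2.** *Suppose $|\partial^j\Gamma|\le CR^{|j|}\omega$ for all multi-indices $j$, and $\|H\|<\infty$. Then*
$$|H(\partial)\Gamma(x)|\le C\|H\|\,\omega(x)\qquad\text{and}\qquad(e^{x'\xi}H)(\partial)\Gamma(0)=H(\partial)\Gamma(x).$$

*Proof.* The first claim is the triangle inequality. By the derivative bounds, each $\partial^j\Gamma$ equals its Taylor series everywhere. The double series in the second claim converges absolutely, so it can be rearranged. ∎

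**Lemma 3.** *Suppose $\omega(x+w)\le C\omega(x)(1+|w|)^2$ and $|\partial^jF|\le C\omega$ for $|j|\le3$. For each $B\ge1$ there is a function $\Gamma$ with*
$$|\partial^j\Gamma|\le C'(2B)^{|j|}\omega\ \text{ for all }j,\qquad|\partial^j(\Gamma-F)|\le C'\omega/B\ \text{ for }|j|\le2.$$
*The constant $C'$ depends only on $C$ and $d$.*

*Proof.* Take a real function $\varphi$ with integral one whose Fourier transform is smooth and supported in the unit ball. Fourier inversion and integration by parts show that $\int(1+|w|)^3|\partial^j\varphi(w)|\,dw$ grows at most polynomially in $|j|$. Let $\Gamma$ be the convolution of $F$ with $B^d\varphi(B\,\cdot)$. Placing the derivatives on $\varphi$ gives the first bound. Placing them on $F$ and using the mean value theorem gives the second. ∎

I also adjoin a variable $y$, with weight one in the norm and with $y^{r+1}=0$. The norm remains submultiplicative. Thus, whenever $\|A_k\|\le1/2$ for all $k$,
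$$\prod_k(1+A_k)=\exp\sum_k\left\{A_k-\tfrac12A_k^2+O(\|A_k\|^3)\right\}.\tag{7}$$

Suppose $p_k(\xi)$ is a polynomial whose coefficients are parameters of court $k$. Let $g_0=[\prod_kp_k(\partial)\Gamma](0)$, and let $\ell$ be a scalar. Define
$$\Psi(y,\xi)=\prod_k\widehat{e^{y\ell q_k}p_k(\xi)},$$
where the hat acts on coefficients. Writing $[y^r]$ for the coefficient of $y^r$, linearity and multiplicativity across courts give
$$\widehat{(\ell q)^rg_0}=r!\,[y^r]\,\Psi(y,\partial)\Gamma(0),\qquad\hat g_0=\Psi(0,\partial)\Gamma(0).\tag{8}$$
If the coefficients of $p_k$ have degree $d_0$, these statistics exist when $c\ge2r+d_0$.

All $O(\cdot)$ terms below are uniform over samples.

### A.3 Proofs for Section 3

**Proof of Theorem 2.** There is a constant $\bar v$ such that $|v|\le\bar v$ on every sample. Let $\mathcal D=t-v\partial_t$ and $\omega(t,v)=(1+|t|)^{-r}$.

*Step 1: expansion.* Suppose $\Gamma$ satisfies the bounds of Lemma 2 for some fixed $R$. Take $\ell=K^{-1/2}$ and
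$$p_k(\xi,\eta)=1+\frac{\xi q_k}{\sqrt K}+\frac{\xi^2u_k}{2K}+\frac{\eta\sigma_k^2}{K},$$
so that $g=K^{-r/2}g_0$ is the parameter in (3). The $k$th factor of $\Psi$ is $1+A_k$, where
$$A_k=\frac{(y+\xi)U_k}{\sqrt K}+\frac1K\left\{\left(\frac{y^2}2+y\xi\right)\widehat{q_k^2}+\frac{\xi^2}2U_k^2+\eta\hat\sigma_k^2\right\}+O(K^{-3/2}).$$
Subtracting $A_k^2/2$ cancels the $\xi^2$ term. It also replaces $\widehat{q_k^2}$ by $\widehat{q_k^2}-U_k^2=-\hat\sigma_k^2$. By (7),
$$\Psi=e^{\xi t+\eta v}\,e^{yt}\left\{e^{-(y^2/2+y\xi)v}+O(K^{-1/2})\right\}.\tag{9}$$

Applying $r![y^r]$ to $e^{yt-(y^2/2+y\xi)v}$ gives $t-v\xi$ for $r=1$ and $(t-v\xi)^2-v$ for $r=2$. With $\xi$ replaced by $\partial_t$ acting on $\Gamma$, these are $\mathcal D^r\Gamma$. The remainder in (9) contributes a series of norm $O(K^{-1/2})(1+|t|)^r$. Lemma 2 and (8) now give
$$\widehat{q^rg}=\mathcal D^r\Gamma(t,v)+O(K^{-1/2}),\qquad\hat g_0=\Gamma(t,v)+O(K^{-1/2})\,\omega.\tag{10}$$

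*Step 2: Stein's equation.* Fix a small $\varepsilon>0$. Choose a smooth even function $\lambda$ with values in $[0,1]$ that is nondecreasing on $[0,\infty)$, equals zero on $[0,z-\varepsilon]$, equals one on $[z+\varepsilon,\infty)$, and has $\int\lambda\,d\Phi=\alpha$. Define
$$\gamma(x)=\frac1{\Phi'(x)}\int_x^\infty(w-x)\{\lambda(w)-\alpha\}\,d\Phi(w).$$
Then $(x-\partial_x)^2\gamma=(\Phi'\gamma)''/\Phi'=\lambda-\alpha$.

The function $\gamma$ is even, because $\lambda-\alpha$ is even and is orthogonal to $1$ and $w$ under $\Phi$. For $x\ge0$ we have $\int_x^\infty(\lambda-\alpha)\,d\Phi\ge0$. So $\Phi'\gamma$ is nonincreasing with limit zero, and $\gamma\ge0$. For $x\ge z+\varepsilon$,
$$\gamma(x)=(1-\alpha)\int_0^\infty we^{-xw-w^2/2}\,dw.$$
Hence $|\gamma^{(j)}(x)|\le C_j(1+|x|)^{-2-j}$ for all $x$.

Let $\chi$ and $\chi_1$ be smooth, compactly supported functions with values in $[0,1]$. Take $\chi$ supported in $(0,\infty)$ and equal to one on $[\varepsilon,\bar v]$, and take $\chi_1=1$ on $[-\bar v,\bar v]$. For $\varepsilon'>0$, put
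$$F_*(t,v)=(1-\varepsilon)\frac{\chi(v)}v\gamma\!\left(\frac t{\sqrt v}\right)+\varepsilon'\frac{\chi_1(v)}{1+t^2},\qquad F=\mathcal D^{2-r}F_*.$$
Each derivative of $F$ is bounded by a multiple of $\omega$. On $|v|\le\bar v$,
$$\mathcal D^rF=(1-\varepsilon)\chi(v)\{\lambda(t/\sqrt v)-\alpha\}+O(\varepsilon'),\qquad F_*\ge\frac{\varepsilon'}{1+t^2}.$$

*Step 3: the test.* Obtain $\Gamma$ from $F$ by Lemma 3, so that $\mathcal D^r\Gamma=\mathcal D^rF+O(1/B)$. Let $\phi=\alpha+\widehat{q^rg}$. Choose $\varepsilon'$ small, then $B$ large, and then $K_0(\varepsilon)$ large. By (10), for $K\ge K_0(\varepsilon)$ and on every sample,
$$\Big|\phi-\alpha-(1-\varepsilon)\chi(v)\{\lambda(t/\sqrt v)-\alpha\}\Big|\le\varepsilon\min(\alpha,1-\alpha).\tag{11}$$
When $r=2$, the same choices ensure $\hat g_0\ge\varepsilon'/\{2(1+t^2)\}$. Inequality (11) implies $0\le\phi\le1$. So $\phi\in\mathcal T_r$ by (2).

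*Step 4: equivalence.* By (11), $|\phi-\phi_{L3O}|\le2\varepsilon$ whenever $v\ge\varepsilon$ and $\big||t|/\sqrt v-z\big|\ge\varepsilon$.

Both $T$ and $\hat V$ are sums of $K$ independent bounded terms, and $E[\hat V]=\sigma^2$. Uniformly over $\sigma^2\ge\underline\sigma^2K$, Chebyshev's inequality gives $\hat V/\sigma^2\to1$ in probability. The Berry–Esseen theorem shows that $(T-q)/\sigma$ is within $O(K^{-1/2})$ of the standard normal in Kolmogorov distance. Therefore
$$E[\phi_{L3O}]=\Pi(q/\sigma)+o(1),\qquad E|\phi-\phi_{L3O}|\le C\varepsilon+o(1)\ \text{ for }\varepsilon<\underline\sigma^2/2.$$
Finally, let $\varepsilon=\varepsilon_K\to0$ slowly enough that $K\ge K_0(\varepsilon_K)$. For the finitely many remaining $K$, use the test of Theorem 3. ∎

**Proof of Proposition 1.** Let
$$\mu_k=(a_kb_k,a_k,b_k)',\qquad Z_k=\hat\mu_k=(U_k,\bar e_k,\bar X_k)',\qquad\Sigma_k=\operatorname{Var}(Z_k).$$
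Define $x=K^{-1/2}\sum_kZ_k$, $S=K^{-1}\sum_k\hat\Sigma_k$ and $J(x)=x_1-x_2x_3/\sqrt K$. Then $q^\circ/\sqrt K=J(K^{-1/2}\sum_k\mu_k)$. This parameter has degree two and depends only on means, so (2) applies to it. Put
$$t=J(x)=T^\circ/\sqrt K,\qquad n=\nabla J(x)=(1,-\bar X,-\bar e)',\qquad v=n'Sn.$$

Repeat Step 1 with vectors $y,\xi\in\mathbb R^3$, a symmetric matrix $\eta$, and
$$p_k=1+\frac{\xi'\mu_k}{\sqrt K}+\frac{E[(\xi'Z_k)^2]}{2K}+\frac{\operatorname{tr}(\eta\Sigma_k)}K.$$
Replace $e^{y\ell q_k}$ by $e^{y'\mu_k/\sqrt K}$, and set $y_1^iy_2^jy_3^l=0$ when $2i+j+l>2r$. Each factor again has degree at most $2r+4$. The operation $r![y^r]$ is replaced by $J(\partial_y)^r$ at $y=0$, which involves only the retained monomials. The calculation that gave (9) now gives
$$\Psi=e^{\xi'x+\operatorname{tr}(\eta S)}\,e^{y'x}\left\{e^{-y'Sy/2-y'S\xi}+O(K^{-1/2})\right\}.$$
Moving $J(\partial_y)$ past $e^{y'x}$ turns it into $t+n'\partial_y-K^{-1/2}\partial_{y_2}\partial_{y_3}$. So (10) holds for functions $\Gamma(x,S)$, with $\mathcal D^r$ replaced by $t-n'S\partial_x$ or $(t-n'S\partial_x)^2-v$. In these operators the coefficients are held fixed.

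To choose $\Gamma$, let $\tau$ be smooth and compactly supported, with $\tau(w)=w$ on $[-2,2]$. Define
$$\tilde J(x)=x_1-\sqrt K\,\tau(x_2/\sqrt K)\,\tau(x_3/\sqrt K).$$
This function equals $J$ near every sample value. Its gradient is bounded, and its higher derivatives are $O(K^{-1/2})$. Let $\chi_2(S)$ be a smooth compactly supported cutoff that equals one near the range of $S$. With $F$ from Step 2, Lemma 3 applies uniformly in $K$ to
$$F^\circ(x,S)=\chi_2(S)\,F\big(\tilde J,\ \nabla\tilde J'S\,\nabla\tilde J\big),\qquad\omega=(1+|\tilde J|)^{-r}.$$
By the chain rule, the operators above send $F^\circ$ to $\mathcal D^rF(t,v)+O(K^{-1/2})$ on every sample. Step 3 then applies as written.

For Step 4, $T^\circ-q^\circ$ is the centered sum of the terms $U_k-\bar b\bar e_k-\bar a\bar X_k$, minus $K(\bar e-\bar a)(\bar X-\bar b)$. The last term is $O_p(1)$. Also $v=\sigma_\circ^2/K+O_p(K^{-1/2})$. Both orders are uniform, so the conclusion follows as before. ∎

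### A.4 Proofs for Section 4

**Proof of Theorem 3.** Define
$$\rho(s)=\frac32\int_{-1}^1(1-|w|)^2e^{iws}\,dw=\frac{6(s-\sin s)}{s^3},\qquad\Gamma_r(s)=\frac{1-\rho(s)}{s^r}.$$
Two integrations by parts give $\Gamma_2(s)=\frac18\int_{-1}^1(1-|w|)^4e^{iws}\,dw$. We have $0<\rho\le1$. Both $\rho$ and $\Gamma_2$ lie between positive constant multiples of $(1+s^2)^{-1}$.

The derivative of order $2+\min(j,2)$ of $w^j(1-|w|)_+^4$ is a finite measure, whose total variation grows polynomially in $j$. Together with $\Gamma_1=s\Gamma_2$, this gives
$$|\Gamma_r^{(j)}(s)|\le C2^j(1+|s|)^{-r-\min(j,2)}\qquad\text{for all }j\ge0.\tag{12}$$

In (8), take $\Gamma=\Gamma_r$, $\ell=1/(L\sqrt K)$ and $p_k=1+\xi\ell q_k$, where $L$ is a large constant. The coefficients of $p_k$ have degree two, so $c\ge2r+2$ suffices. Let $s=\ell T$ and $R=2$.

Each factor of $\Psi$ equals $1+(y+\xi)\ell U_k$ plus terms of total order at least two in $(y,\xi)$, with norm $O(\ell^2)$. By (7), for every $K$,
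$$\Psi=e^{(y+\xi)s}\Big(1+\sum_{i+j\ge2}\Delta_{ij}y^i\xi^j\Big),\qquad\sum_{i,j}|\Delta_{ij}|2^j=O(L^{-2}).$$
The term $(i,j)$ contributes a bounded multiple of $\Delta_{ij}s^{r-i}\Gamma_r^{(j)}(s)$ to the first expression in (8). Since $i+\min(j,2)\ge2$, the bound (12) yields
$$\widehat{(\ell q)^rg_0}=1-\rho(s)+O(L^{-2})\rho(s).$$
For $r=2$ it also yields $\hat g_0=\Gamma_2(s)\{1+O(L^{-2})\}$.

Let $\phi=\alpha+(1-\alpha)\widehat{(\ell q)^rg_0}$. Then
$$1-\phi=(1-\alpha)\rho(s)\{1+O(L^{-2})\}.$$
Fix $L$ so large that both $O(L^{-2})$ terms are at most $\alpha$ in absolute value. Then $0\le\phi\le1$, and $\hat g_0\ge0$ when $r=2$. So $\phi\in\mathcal T_r$ by (2). Since $\operatorname{Var}(T)\le CK$, Chebyshev's inequality gives
$$E[1-\phi]\le C\,E\big[(1+s^2)^{-1}\big]\le C\Pr(|T|<|q|/2)+\frac{4CL^2K}{q^2}\le\frac{C'K}{q^2}.\qquad∎$$

**Proof of Corollary 1.** For (a), necessity is Theorem 1(a). For sufficiency, $(q/K)^r$ has a kernel bounded by one, so $\alpha+\min(\alpha,1-\alpha)\widehat{(q/K)^r}$ is in $\mathcal T_r$ by (2). Part (b) combines Theorem 1(c) with Theorem 3.

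In (c), sufficiency is Theorem 2. For necessity, fix $m$ and consider the alternatives with $\theta=s/\sqrt K$ and $m\le s\le2m$. Along them, $\sigma^2/K\to1/\{c(c-1)\}$. The type II error of L3O is therefore at most $1-\Pi(m\sqrt{c(c-1)})+o(1)$. For large $m$, this limit is strictly below the bound $\kappa(1-\alpha)/m^2$ of Theorem 1(c). ∎
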